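# On the Strong Equivalence of Normal LP^MLN Programs with Hidden Atoms: Normal Contexts Observe Exactly the Weights of Gödel–Dummett Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong equivalence of LP^MLN programs is characterized by weighted SE-models when every atom is visible. Random choices, however, are usually private to the part of a program that makes them. In this paper, we study ground normal LP^MLN programs with hidden atoms, under normal contexts and with hard rules that cannot be violated. We prove that two such programs are strongly equivalent iff they give proportional weights to all chains of sets of visible atoms, that is, to the Kripke models of Gödel–Dummett logic. Then, we develop the theorem in four directions. Firstly, one exchange law, a quantitative form of Dummett's axiom, linearly generates all these equivalences. Secondly, we characterize strong equivalence for ground ProbLog programs that negate only probabilistic facts, and show that it is $\mathrm{C_=P}$-complete. Thirdly, we prove decidability for two classes of recursive function-free programs with variables, in which the sharing of hidden atoms between rule instances is restricted. Finally, we determine exactly how many soft rules a normal program with a given interface needs in the worst case.

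## 1. Introduction

LP^MLN [LW16] attaches weights to the rules of Answer Set Programming (ASP), and so defines a probability distribution over stable models. It embeds several other probabilistic languages, among them ProbLog [DKT07]. To rewrite a part of a program in any of these languages, one must know when two parts can be exchanged whatever rules surround them. This relation is called strong equivalence.

For ASP, strong equivalence is equivalence in the logic of here-and-there [LPV01], whose models are pairs $X\subseteq Y$, also called SE-models [Tur01]. Wang, Shen, Zhang and Zhang [WSZZ21] and Lee and Luo [LL19] obtained the counterpart for LP^MLN: the programs must have the same SE-models, with proportional weights. Wang et al. proposed to treat further languages, including ProbLog, by translating them into LP^MLN. They left open whether new atoms introduced by a translation interfere with this method.

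The question matters because these characterizations compare programs on all their atoms. A probabilistic rule $p::a\leftarrow b$ abbreviates a rule with a private random fact, which should be summed out before programs are compared. Consider

$$P_0=\{p::f.\quad a\leftarrow b,f.\quad b\leftarrow a,f.\},$$

$$Q_0=\{p::f.\quad p::g.\quad a\leftarrow b,f.\quad b\leftarrow a,g.\}.$$

The first program switches two rules on together, and the second switches them on independently. So they define different distributions over logical theories. Nevertheless, if $f$ and $g$ are hidden, no normal context can tell them apart.

In this paper, we find all equivalences of this kind for ground normal programs and normal contexts, with hard rules that cannot be violated. We assign a weight to each chain $X_1\subset\dots\subset X_d$ of sets of visible atoms. Our main result, Theorem 3.7, states that **two programs are strongly equivalent iff their chain weights are proportional**. SE-models are the chains with at most two members. Hiding atoms thus moves the theory from here-and-there to the infinite-valued logic of Gödel and Dummett. Chains of bounded length do not suffice, and we determine exactly which disjunctive contexts can observe more than chains.

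Next, we derive four groups of results.

- **A complete law.** The equivalence of $P_0$ and $Q_0$ is a counting version of Dummett's axiom $(a\to b)\vee(b\to a)$. It is also the local step behind the classical equivalence of directed and undirected percolation [McD80]. Up to scaling, two equivalent programs define weightings of Horn theories that differ by a linear combination of instances of this one law (Theorem 4.3).
- **ProbLog.** For ground ProbLog programs that negate only probabilistic facts, strong equivalence means that each chain has the same probability of being closed under the rules (Theorem 5.1). Deciding this is $\mathrm{C_=P}$-complete (Theorem 6.1).
- **Variables.** For function-free normal programs with rational multiplicative weights, strong equivalence is decidable if each hidden atom contains all variables of its rule (Theorem 6.4). This covers recursive programs of probabilistic rules and annotated disjunctions without negation. For a guarded, constant-free class of ProbLog programs, it stays decidable when random facts about single individuals are shared among unboundedly many rule instances (Theorem 6.7).
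- **Simplification.** If there are $N$ chains over the visible atoms, every normal program is equivalent to one with at most $N-1$ soft rules, and this bound is exact (Theorem 7.1).

Earlier work on hidden atoms in ASP is compared with ours in Section 3.4.

## 2. Preliminaries

In this section, we recall LP^MLN and the characterization for programs without hidden atoms.

### 2.1. Syntax

A *rule* has the form $h_1\vee\dots\vee h_k\leftarrow B^+,\ \mathit{not}\ B^-$, where the $h_i$ are atoms and $B^+,B^-$ are finite sets of atoms. It is *normal* if $k\le1$, and a *constraint* if $k=0$. We do not use classical negation. A weighted rule $w:r$ is *soft* if $w$ is a real number, and *hard* if $w$ is the symbol $\alpha$.

A *program* is a finite multiset of weighted rules, and it is normal if all its rules are. Union adds multiplicities, so that weights add when programs are combined. The set of atoms of $P$ is $at(P)$. Programs are ground except in Sections 6.2–6.4.

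### 2.2. Semantics

For a set $Y$ of atoms, the *reduct* $P^Y$ consists of the rules $h_1\vee\dots\vee h_k\leftarrow B^+$ obtained from those rules of $P$ that $Y$ satisfies and that have $B^-\cap Y=\emptyset$. Note that $Y\models P^Y$. The set $Y$ is a *stable model* of $P$ if it satisfies all hard rules and no proper subset of it satisfies $P^Y$. The *weight* of $Y$ is

$$W(P,Y)=\exp\Big(\sum_{w:r\in P\text{ soft},\ Y\models r}w\Big).$$

Probabilities are obtained by normalizing the weights of the stable models.

This is the semantics of [LW16] in which hard rules cannot be violated. It is called the soft stable model semantics in [WSZZ21].

### 2.3. Strong Equivalence without Hidden Atoms

A pair $X\subseteq Y$ is an *SE-model* of $P$ if $Y$ satisfies the hard rules and $X\models P^Y$. Wang et al. [WSZZ21] show that $P\cup R$ and $Q\cup R$ have the same stable models and probabilities for all $R$ iff $P$ and $Q$ have the same SE-models $(X,Y)$ and the ratio $W(P,Y)/W(Q,Y)$ is constant on them. They call this relation sp-strong equivalence. Its analogue for violable hard rules is p-strong equivalence. Both are decidable in co-NP [WSZZ21, LL19].

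## 3. Strong Equivalence with Hidden Atoms

In this section, we firstly define the equivalence and the chain weights. Secondly, we prove the characterization. Finally, we discuss its scope and relate it to earlier results.

### 3.1. Concepts

Fix a finite set $A$ of atoms, the *interface*. The atoms of $P$ outside $A$ are *hidden*. A *context* for $P$ is a program $R$ that contains no hidden atom of $P$. A context may have atoms of its own, and may use interface atoms anywhere. In particular, recursion may pass back and forth between $P$ and $R$.

For $U\subseteq A\cup at(R)$, let $Z(P,R,U)$ be the total weight of the stable models of $P\cup R$ whose intersection with $A\cup at(R)$ is $U$.

**Definition 3.1 ($A$-strong equivalence).** A context $R$ for both $P$ and $Q$ *separates* them if there is no $\lambda>0$ such that $Z(P,R,U)=\lambda Z(Q,R,U)$ for all $U$. The programs are *$A$-strongly equivalent*, written $P\equiv_AQ$, if no normal context separates them.

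Thus, in every normal context, either both programs have no stable model or both define the same distribution on the atoms that are not hidden.

**Definition 3.2 (traces).** The *trace* of a set $X$ is $X\cap A$. The *trace family* of $Y\subseteq A\cup at(P)$ is

$$T(P,Y)=\{X\cap A\mid X\subseteq Y,\ X\models P^Y\}.$$

The set $Y$ is *$A$-stable* for $P$ if it satisfies the hard rules and no proper subset of it with the same trace satisfies $P^Y$.

A *closure system* is a family $C$ of subsets of $A$ that is closed under binary intersection and has a greatest member, $\operatorname{top}(C)$. If $P$ is normal, then $P^Y$ is a Horn program, so $T(P,Y)$ is a closure system with top $Y\cap A$.

A *chain* is a nonempty family $c$ of subsets of $A$ that is totally ordered by inclusion. Every chain is a closure system. We write $c\sqsubseteq C$ if $c$ is a chain, $c\subseteq C$, and $\operatorname{top}(c)=\operatorname{top}(C)$.

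**Definition 3.3 (chain weight).** For a normal program $P$ and a chain $c$,

$$G_P(c)=\sum_{Y\ A\text{-stable},\ \ c\,\sqsubseteq\, T(P,Y)}W(P,Y).$$

Chains are the linearly ordered Kripke models, which give the semantics of Gödel–Dummett logic [Dum59]. Suppose that $Y$ is $A$-stable and $c\sqsubseteq T(P,Y)$. Replace each $X\in c$ by the least model of $P^Y$ that contains it. The result is a linear Kripke model, with last world $Y$, of the rules that $Y$ satisfies. So $G_P(c)$ is the total weight of the ways to extend $c$ minimally to the hidden atoms.

### 3.2. Characterizing $A$-Strong Equivalence

The first lemma describes how a program and a context interact. It does not need normality.

**Lemma 3.4.** *Let $P$ and $R$ share only atoms of $A$. Let $Y\subseteq A\cup at(P)$ and $U\subseteq A\cup at(R)$ have the same trace $V$.*

1. *$W(P\cup R,Y\cup U)=W(P,Y)W(R,U)$ and $T(P\cup R,Y\cup U)=T(P,Y)\cap T(R,U)$.*
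2. *$Y\cup U$ is $A$-stable for $P\cup R$ iff $Y$ is $A$-stable for $P$ and $U$ is $A$-stable for $R$.*
3. *$Y\cup U$ is a stable model of $P\cup R$ iff it is $A$-stable and $T(P,Y)\cap T(R,U)=\{V\}$.*

*In particular, $G_{P\cup R}(c)=G_P(c)\,G_R(c)$ if both programs are normal.*

*Proof.* Satisfaction of a rule of $P$ depends only on $Y$, and satisfaction of a rule of $R$ only on $U$. This gives the equation for weights, and shows that the reduct of the union is $P^Y\cup R^U$.

The models of this reduct inside $Y\cup U$ are exactly the sets $X\cup X'$, where $X\subseteq Y$ satisfies $P^Y$, $X'\subseteq U$ satisfies $R^U$, and $X,X'$ have the same trace. This gives the equation for trace families. The set $Y\cup U$ is the only such model with trace $V$ iff $Y$ and $U$ are the only choices with trace $V$, which gives (2). It is the only such model altogether iff, in addition, no other trace occurs, which gives (3). ∎

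Condition (3) refers to whole trace families. The next lemma replaces it by a signed sum over chains.

**Lemma 3.5 (chain expansion).** *Let $P$ be normal, let $R$ be a context, and let $U\subseteq A\cup at(R)$. If $U$ is not $A$-stable for $R$, then $Z(P,R,U)=0$. If $U$ is $A$-stable and $T(R,U)$ is closed under intersection, then*

$$Z(P,R,U)=W(R,U)\sum_{c\,\sqsubseteq\, T(R,U)}(-1)^{|c|-1}G_P(c).\tag{3.1}$$

*Proof.* The first claim follows from Lemma 3.4. For the second, we use the following identity for a closure system $C$ with top $V$:

$$\sum_{c\,\sqsubseteq\, C}(-1)^{|c|-1}=\begin{cases}1&\text{if }C=\{V\},\\0&\text{otherwise.}\end{cases}\tag{3.2}$$

The first case is clear. In the second case, the intersection of all members of $C$ is a member different from $V$, and it is comparable with every member. Adding or removing it pairs each chain in the sum with a chain of the opposite sign.

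Now let $V=U\cap A$. By Lemma 3.4, $Z(P,R,U)/W(R,U)$ is the total weight of the $A$-stable sets $Y$ of $P$ with trace $V$ and $T(P,Y)\cap T(R,U)=\{V\}$. For every $Y$ with trace $V$, this intersection is a closure system with top $V$. Hence, by (3.2), the total weight equals

$$\sum_{Y\ A\text{-stable},\ Y\cap A=V}W(P,Y)\sum_{c\,\sqsubseteq\, T(P,Y)\cap T(R,U)}(-1)^{|c|-1}.$$

Exchanging the two sums gives (3.1). ∎

For the converse, we need programs with prescribed trace families.

**Lemma 3.6 (selector programs).** *Let $C_1,\dots,C_m$ be closure systems with tops $V_1,\dots,V_m$, where $m\ge1$, and let $s_1,\dots,s_m$ be new atoms. There is a normal program $\operatorname{Sel}(C_1,\dots,C_m)$ of hard rules whose $A$-stable sets are exactly the sets $V_i\cup\{s_i\}$, with respective trace families $C_i$.*

*Proof.* For each $i$, take the rules

$$\begin{aligned}
s_i&\leftarrow \mathit{not}\ \{s_j\mid j\ne i\},\\
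&\leftarrow s_i,\ \mathit{not}\ a&&\text{for }a\in V_i,\\
&\leftarrow s_i,\ a&&\text{for }a\in A\setminus V_i,\\
a&\leftarrow s_i,\ X&&\text{for }X\subseteq V_i\text{ and }a\text{ in the least member of }C_i\text{ containing }X.
\end{aligned}$$

A set $Y$ that satisfies these rules contains some $s_i$. If it contains two selectors, the reduct has no rule with a selector as its head. Deleting all selectors from $Y$ then gives a smaller model of the reduct with the same trace. So an $A$-stable set contains exactly one $s_i$, and the constraints force it to be $V_i\cup\{s_i\}$.

Conversely, this set satisfies all rules. The models of its reduct inside it are precisely the sets $X\cup\{s_i\}$ with $X\in C_i$. ∎

**Theorem 3.7.** *Let $P$ and $Q$ be ground normal programs, with hard rules that cannot be violated. Then $P\equiv_AQ$ iff there is $\lambda>0$ such that $G_P(c)=\lambda G_Q(c)$ for every chain $c$ over $A$.*

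*Proof.* For the if direction, all trace families of a normal context $R$ are closed under intersection. So Lemma 3.5 gives $Z(P,R,U)=\lambda Z(Q,R,U)$ for all $U$.

For the only-if direction, list all chains as $c_1,\dots,c_m$, and let $R=\operatorname{Sel}(c_1,\dots,c_m)$. Put

$$F_P(c)=\sum_{c'\sqsubseteq\, c}(-1)^{|c'|-1}G_P(c').\tag{3.3}$$

By Lemmas 3.5 and 3.6, $Z(P,R,\operatorname{top}(c_i)\cup\{s_i\})=F_P(c_i)$, and likewise for $Q$. Since $R$ does not separate the programs, $F_P=\lambda F_Q$ for some $\lambda>0$. In (3.3), $G_P(c)$ has coefficient $\pm1$, and all other terms belong to shorter chains with the same top. Induction on $|c|$ gives $G_P(c)=\lambda G_Q(c)$. ∎

### 3.3. Discussion

The restriction on contexts can be weakened exactly as far as Lemma 3.5 allows.

**Proposition 3.8.** *A possibly disjunctive program $R$ separates no pair of $A$-strongly equivalent normal programs iff $T(R,U)$ is closed under intersection for every $A$-stable set $U$ of $R$.*

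*Proof.* The if direction follows from Theorem 3.7 and Lemma 3.5.

For the only-if direction, suppose that $X,X'\in T(R,U)$ and $X_0=X\cap X'\notin T(R,U)$. Then $X$ and $X'$ are incomparable proper subsets of $V=U\cap A$. Let

$$P=\operatorname{Sel}(\{X_0,X,X',V\},\{X_0,V\}),\qquad Q=\operatorname{Sel}(\{X_0,X,V\},\{X_0,X',V\}).$$

No chain contains both $X$ and $X'$, so $G_P=G_Q$, and hence $P\equiv_AQ$. But Lemma 3.4 gives $Z(P,R,U)>0$ and $Z(Q,R,U)=0$. ∎

If $P$ and $Q$ have only soft rules, Theorem 3.7 also holds for the marginal distributions of the original semantics of [LW16], in which the context's hard rules may be violated and $\alpha\to\infty$. For sufficiency, apply the theorem to each real value of $\alpha$ and take the limit. For necessity, note that $G_P(\{\emptyset\})$ and $G_Q(\{\emptyset\})$ are positive, since $\emptyset$ is $A$-stable. So both programs have stable models that satisfy all hard rules of the context used in the proof, and the two semantics agree on that context.

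### 3.4. Relating to Earlier Results

Suppose that $P$ has no hidden atoms, and let $V=\operatorname{top}(c)$. Then $G_P(c)=W(P,V)$ if $(X,V)$ is an SE-model for all $X\in c$, and $G_P(c)=0$ otherwise. So chains with at most two members determine all chain weights, and we recover the criterion of Section 2.3 for normal programs. This agrees with the result of de Jongh and Hendriks [dJH03] that, in ASP, all intermediate logics from Jankov's logic to here-and-there induce the same equivalence of programs. The logics come apart once weights are summed over hidden atoms (Example 5.4).

The $A$-stable sets and their traces come from relativized SE-models [EFW07] and from equivalence under projection [ETW05]. The closest earlier notion is the visible strong equivalence of Bomanson, Janhunen and Niemelä [BJN20], which compares stable models with multiplicity and is characterized by a one-to-one matching of SE-model data. For $P_0$ and $Q_0$, no matching of trace families exists. The modular equivalence of Oikarinen and Janhunen [OJ08] also counts hidden models, but forbids positive recursion between modules.

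Identity (3.2) is the standard cancellation for a partial order with a least element; see Rota [Rot64]. Inclusion–exclusion over positive cycles has been used to count answer sets [FGHR23]. Theorem 3.7 is also similar in spirit to Jonsson's result that traces are fully abstract for dataflow networks [Jon94]. To our knowledge, the chain characterization and the completeness theorem below are new.

## 4. A Complete Exchange Law

In this section, we regard a normal program as a weighting of Horn theories over $A$, and determine which changes of this weighting are invisible to normal contexts.

We use real vectors indexed by the closure systems, and write $[C]$ for a unit vector. The *profile* of a normal program $P$ is

$$\mu_P=\sum_{Y\ A\text{-stable}}W(P,Y)\,[T(P,Y)].$$

Define a linear map $\Gamma$ by $(\Gamma\mu)(c)=\sum_{C:\ c\sqsubseteq C}\mu(C)$. Then $G_P=\Gamma\mu_P$.

**Lemma 4.1.** *Every nonnegative vector $\mu$ with $m\ge1$ nonzero entries is a positive multiple of the profile of a normal program with $m-1$ soft rules, all of them constraints.*

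*Proof.* Let the nonzero entries be at $C_1,\dots,C_m$. For $2\le i\le m$, add to $\operatorname{Sel}(C_1,\dots,C_m)$ the constraint $\leftarrow\mathit{not}\ s_i$ with weight $\ln(\mu(C_i)/\mu(C_1))$. These constraints never appear in a reduct. So the $A$-stable sets and their trace families are unchanged, and the profile is $\mu/\mu(C_1)$. ∎

**Definition 4.2 (exchange vector).** Let $C$ be a closure system, and let $a,b\in\operatorname{top}(C)$. Let $C'$ consist of the members of $C$ that satisfy $a\leftarrow b$, and $C''$ of those that satisfy $b\leftarrow a$. The corresponding *exchange vector* is

$$[C]+[C'\cap C'']-[C']-[C''].$$

All four families are closure systems with the same top. The vector trades the alternative "neither rule or both rules" for the alternative "one rule or the other".

**Theorem 4.3.** *The kernel of $\Gamma$ is spanned by the exchange vectors. Hence ground normal programs satisfy $P\equiv_AQ$ iff, for some $\lambda>0$, the vector $\mu_P-\lambda\mu_Q$ is a linear combination of exchange vectors. Moreover, modulo exchange vectors, every profile equals exactly one real linear combination of chains.*

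*Proof.* **Part 1: soundness.** Let $e$ be the exchange vector of $C,a,b$. If $c\not\sqsubseteq C$, then $(\Gamma e)(c)=0$. Otherwise, let $x,y\in\{0,1\}$ indicate whether $c\subseteq C'$ and whether $c\subseteq C''$. Then $(\Gamma e)(c)=(1-x)(1-y)$. A set that violates $a\leftarrow b$ is incomparable with a set that violates $b\leftarrow a$. So $x=1$ or $y=1$, and $\Gamma e=0$.

**Part 2: reduction to chains.** If $C$ is not a chain, take incomparable $X,X'\in C$, together with $b\in X\setminus X'$ and $a\in X'\setminus X$. Then $X\notin C'$ and $X'\notin C''$. The exchange vector therefore expresses $[C]$ by closure systems with fewer members. By induction, every vector is congruent to a linear combination of chains.

**Part 3: uniqueness.** For chains $c$ and $c'$, the value $(\Gamma[c'])(c)$ is $1$ if $c\sqsubseteq c'$ and $0$ otherwise. When chains are ordered by length, this matrix is triangular with unit diagonal. So $\Gamma$ is bijective on linear combinations of chains, and the combination found in Part 2 is unique. For a vector in the kernel, it must be zero.

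The statement about programs now follows from Theorem 3.7. ∎

The combination of chains may have negative coefficients. Negative weights can be avoided by adding the same large positive vector to $\mu_P$ and $\lambda\mu_Q$. One sum can then be turned into the other by finitely many steps, each adding a multiple of one exchange vector, while all entries stay positive. By Lemma 4.1, every intermediate vector is, up to scaling, the profile of a program.

## 5. Relating to ProbLog

In this section, we transfer the characterization to ProbLog and illustrate it.

In this paper, a *ProbLog program* consists of probabilistic facts $p::f$, for distinct atoms $f$ and rational $0<p<1$, and of rules with exactly one head atom. Probabilistic atoms do not occur in heads, and *only probabilistic atoms may be negated*. Recursion is unrestricted. This language includes the definite programs of [DKT07]. It also expresses annotated disjunctions [VVB04] with positive bodies, since a finite random choice can be made by a sequence of probabilistic facts.

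The probabilistic atoms are drawn independently. An outcome $\omega$ gives a definite program $P_\omega$, by adding the true probabilistic atoms as facts and evaluating the negations. The semantics is the distribution of the least model of $P_\omega$.

We require that $A$ contains no probabilistic atom of a program or of a context. A random fact can still be made visible by a rule $a\leftarrow f$. Two ProbLog programs are *strongly equivalent over $A$* if, in every ProbLog context, they define the same distribution on the atoms that are not hidden.

Call $X\subseteq A$ *closed* in $\omega$ if the least model of $P_\omega\cup X$ has trace $X$. Let $\tau$ be the translation of [LW16], which makes all rules hard and replaces $p::f$ by the soft rules $\ln p:f$ and $\ln(1-p):\ \leftarrow f$.

For a chain $c=\{X_1\subset\dots\subset X_d=A\}$, let $\Pi_c$ consist of the facts in $X_1$ and of the rules $a\leftarrow b$, for $a,b\in A$, that all members of $c$ satisfy. The subsets of $A$ that satisfy $\Pi_c$ are exactly the members of $c$.

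**Theorem 5.1.** *For ground ProbLog programs $P$ and $Q$ that negate only probabilistic atoms, the following are equivalent.*

1. *$P$ and $Q$ are strongly equivalent over $A$.*
2. *For each chain $c$ with top $A$, the programs $P\cup\Pi_c$ and $Q\cup\Pi_c$ derive all of $A$ with the same probability.*
3. *For each chain $c$, the probability that all members of $c$ are closed is the same for $P$ and $Q$.*
4. *$\tau(P)\equiv_A\tau(Q)$.*

*Proof.* A set $Y$ determines an outcome $\omega$ through its probabilistic atoms, and $W(\tau(P),Y)$ is the probability of $\omega$. If $Y$ satisfies the hard rules, then $\tau(P)^Y$ and $P_\omega$ have the same models inside $Y$. Hence the stable models of $\tau(P)$ are the least models of the programs $P_\omega$, with the right probabilities.

For the same reason, the $A$-stable sets with trace $V$ are the least models of $P_\omega\cup V$, one for each $\omega$ in which $V$ is closed. The trace family of such a set consists of the subsets of $V$ that are closed in $\omega$. Writing $G_P$ for $G_{\tau(P)}$, we obtain

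$$G_P(c)=\Pr[\text{all members of }c\text{ are closed}].\tag{5.1}$$

Now (1) implies (2) by definition. By Lemma 3.5, the probability in (2) is $F_P(c)$. So the induction following (3.3) shows that (2) implies $G_P=G_Q$ on chains with top $A$. Since $A$ is always closed, $G_P(c)=G_P(c\cup\{A\})$, and (3) follows. Theorem 3.7 gives (4) from (3). Finally, (4) implies (1), because $\tau$ commutes with union and preserves distributions. ∎

**Example 5.2.** Consider $P_0$ and $Q_0$ from the introduction, with $A=\{a,b\}$. In both programs, $\emptyset$ and $A$ are always closed, and each of $\{a\}$ and $\{b\}$ is closed with probability $1-p$. No chain contains both singletons, so the programs are strongly equivalent.

Applying this to the edges of a graph, one at a time, gives the known fact [McD80] that the set reachable from a source has the same distribution in undirected and in independently bidirected percolation.

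The disjunctive context $\alpha:a\vee b$ separates the two translations. For $p=1/2$, the probability of $\{a,b\}$ becomes $1/3$ for $P_0$ and $1/5$ for $Q_0$.

**Example 5.3.** Suppose that $a$ is the only interface atom in the heads of $P$ and $Q$. Sets containing $a$ are always closed, and every subset of a closed set without $a$ is closed. So only the largest member of a chain that omits $a$ matters. Hence the programs are strongly equivalent iff they derive $a$ from each $X\subseteq A\setminus\{a\}$ with the same probability.

For instance, take nonnegative rational weights $w_b$ with sum at most $1$. One program derives $a$ when $\sum_{b\in X}w_b$ reaches a uniform random threshold. Another chooses at most one rule $a\leftarrow b$, each with probability $w_b$. Both derive $a$ from $X$ with probability $\sum_{b\in X}w_b$. This recovers the equivalence of the linear threshold and live-edge models of Kempe, Kleinberg and Tardos [KKT03]. By Theorem 4.3, it is a linear consequence of the exchange law.

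**Example 5.4 (chains of bounded length do not suffice).** Let $A=\{a_1,\dots,a_n\}$ with $n\ge2$. Let $P$ have fair probabilistic facts $f_1,\dots,f_n$ and the rules $a_i\leftarrow a_1,\dots,a_{i-1},f_i$. Let $Q$ be the same, except that $f_n$ is a hidden derived atom that holds iff an odd number of $f_1,\dots,f_{n-1}$ hold.

A set $X\ne A$ is closed iff $f_i$ is false for the least $i$ with $a_i\notin X$. In both programs, any $n-1$ of the $f_i$ are fair and independent. So the weights agree on all chains with fewer than $n$ members. But the chain $\emptyset\subset\{a_1\}\subset\dots\subset\{a_1,\dots,a_{n-1}\}$ has weight $2^{-n}$ for $P$ and $2^{1-n}$ for $Q$.

## 6. Computational Complexities and Decidability

In this section, we firstly determine the complexity for ground ProbLog programs. Then, we prove decidability for two classes of programs with variables.

### 6.1. Ground Programs

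A GapP function is a difference of two #P functions, and $\mathrm{C_=P}$ is the class of their zero sets. GapP is closed under products and under sums over all strings of polynomial length [FFK94].

**Theorem 6.1.** *Strong equivalence over a given interface is $\mathrm{C_=P}$-complete for ground ProbLog programs that negate only probabilistic atoms. Unless the polynomial hierarchy collapses, it has no polynomial-time many-one reduction to p-strong or sp-strong equivalence.*

*Proof.* **Membership.** Let $\Delta$ be the product of the denominators of all probabilities in $P$ and $Q$. Closedness in a given outcome can be tested in polynomial time. So, by (5.1), $\Delta G_P(c)$ and $\Delta G_Q(c)$ are #P functions. A chain has at most $|A|+1$ members. Hence $\sum_c(\Delta G_P(c)-\Delta G_Q(c))^2$ is a GapP function, and it vanishes iff the programs are strongly equivalent.

**Hardness.** By the definition of $\mathrm{C_=P}$, it is $\mathrm{C_=P}$-hard to decide whether two circuits with the same inputs accept equally many assignments. Push the negations to the inputs, make the inputs fair probabilistic facts, and describe the gates by rules. Let the interface consist of the output atom $q$. By Example 5.3, the two programs are strongly equivalent iff they give $q$ the same probability.

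Finally, a reduction as in the statement would give $\mathrm{C_=P}\subseteq\text{co-NP}$. Since $\mathrm{PH}\subseteq\mathrm{P}^{\mathrm{PP}}$ [Tod91] and $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NP}^{\mathrm{C_=P}}$ [Tor91], this implies $\mathrm{PH}=\Sigma_2^p$. ∎

### 6.2. Programs with Local Hidden Atoms

Now let $P$ and $Q$ be function-free normal programs with variables. Fix finitely many interface predicates, and regard all other predicates as hidden. Let $K$ be the set of constants of the two programs, and let $v$ be the largest number of variables in a rule.

For a finite set $D\supseteq K$ of constants, $P[D]$ has one instance of each rule for each substitution into $D$, and $A[D]$ is the set of ground interface atoms over $D$. The programs are *strongly equivalent* if $P[D]\equiv_{A[D]}Q[D]$ for all such $D$. In a ProbLog program, each probabilistic predicate is declared once, as $p::f(X_1,\dots,X_k)$ with distinct variables, and we apply $\tau$.

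A program is *local* if every hidden atom in a rule contains all variables of that rule. The usual encodings of probabilistic rules and annotated disjunctions are local, since they make one choice for each rule instance.

**Lemma 6.2.** *Let $f$ and $g$ be nonnegative functions on the subsets of a finite set $E$, both equal to $1$ on sets with more than $v$ elements. If $\prod_{S'\subseteq S}f(S')=\prod_{S'\subseteq S}g(S')$ whenever $|S|\le v$, then this equation also holds for $S=E$.*

*Proof.* If $f$ or $g$ vanishes at some $S$, then $|S|\le v$ and both products for $S$ vanish. Then both products for $E$ vanish too. Otherwise, $f=g$ by induction on $|S|$. ∎

**Lemma 6.3.** *Let $P$ be a ground normal program, and enlarge its interface $A$ by atoms that do not occur in $P$. The weight of a chain $c$ over the enlarged interface is the original weight of the chain $\{X\cap A\mid X\in c\}$.*

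*Proof.* Each original $A$-stable set extends, with unchanged weight, by an arbitrary set of the new atoms. The members of its trace family extend by arbitrary subsets of that set. ∎

**Theorem 6.4.** *Local function-free normal programs $P$ and $Q$ are strongly equivalent iff $P[D]\equiv_{A[D]}Q[D]$ whenever $|D\setminus K|\le v$. If $e^w$ is given as a rational number for each soft weight $w$, strong equivalence of such programs is decidable.*

*Proof.* Only the if direction needs an argument. Let $D=K\cup E$ with $E\cap K=\emptyset$. For $S\subseteq E$, let $P_S$ consist of the instances whose substitution uses, outside $K$, exactly the constants in $S$. Give $P_S$ the interface $A[K\cup S]$. It is empty if $|S|>v$, and the empty program gives weight $1$ to every chain.

By locality, every hidden atom of $P_S$ has exactly $S$ as its set of constants outside $K$. So different programs $P_S$ share no hidden atom. For a chain $c$ over $A[D]$, let $c_S=\{X\cap A[K\cup S]\mid X\in c\}$. Lemmas 3.4 and 6.3 give

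$$G_{P[K\cup S]}(c_S)=\prod_{S'\subseteq S}G_{P_{S'}}(c_{S'}),$$

and likewise for $Q$.

For $|S|\le v$, the hypothesis and Theorem 3.7 give $\lambda_S>0$ with $G_{P[K\cup S]}=\lambda_SG_{Q[K\cup S]}$. Define positive numbers $\rho_S$ recursively by $\prod_{S'\subseteq S}\rho_{S'}=\lambda_S$ for $|S|\le v$, and put $\rho_S=1$ for larger $S$. They do not depend on $c$.

Apply Lemma 6.2 with $f(S)=G_{P_S}(c_S)$ and $g(S)=\rho_SG_{Q_S}(c_S)$. It gives $G_{P[D]}(c)=(\prod_{S\subseteq E}\rho_S)\,G_{Q[D]}(c)$, so $P[D]\equiv_{A[D]}Q[D]$.

Up to renaming, only $v+1$ domains have to be tested, and their chain weights can be computed. ∎

### 6.3. Programs with Shared Random Facts

Locality excludes a rule such as

$$\mathit{ill}(X)\leftarrow \mathit{contact}(X,Y),\ \mathit{ill}(Y),\ \mathit{susceptible}(X),$$

where $\mathit{susceptible}$ is probabilistic. Here one hidden choice is shared by unboundedly many instances, and the chain weight no longer factors. The following class allows such rules.

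**Definition 6.5 (simply guarded program).** A function-free ProbLog program is *simply guarded* if

- it has no constants and no nullary predicates, and its only hidden predicates are the probabilistic ones;
- every rule with at least two variables has a *guard*, that is, an interface atom in its body that contains all its variables; and
- every probabilistic atom in a rule contains either exactly one variable or all variables of the rule.

We first express chain weights through levels. Let $I=\mathbb Q\cap[0,1]$. A *level map* $\ell:A[D]\to I$ defines the chain $c_\ell$ of the sets $\{a\mid\ell(a)\le t\}$ for $t\in I$. Every chain with top $A[D]$ has this form.

Call a rule instance *respected* if one of its probabilistic literals is false, or if the level of its head is at most the largest level of an interface atom in its body. That largest level is taken to be $0$ if there is no such atom. All members of $c_\ell$ are closed iff all instances are respected.

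The *scope* of an atom or instance is its set of constants. For $u\in D$, the *label* $x_u\in I^m$ lists the levels of the $m$ interface atoms with scope $\{u\}$. A *colour* $k_u$ assigns truth values to the probabilistic atoms with scope $\{u\}$. For a colouring $k$ of the constants, we define three quantities.

- $\varphi_P(x_u,k_u)$ is the probability of $k_u$ if all instances with scope $\{u\}$ are respected under it, and $0$ otherwise.
- For $|S|\ge2$, $\beta_P(S,\ell,k)$ is the probability, given $k$, that all instances with scope $S$ are respected. It is $1$ if $|S|>v$.
- $\gamma_P(S,\ell,k)$ is the product of $\beta_P(S',\ell,k)$ over all $S'\subseteq S$ with $|S'|\ge2$.

Given the colours, instances with different scopes depend on disjoint sets of random facts. Hence

$$G_{P[D]}(c_\ell)=\sum_k\gamma_P(D,\ell,k)\prod_{u\in D}\varphi_P(x_u,k_u).\tag{6.1}$$

The *order type* of a tuple of levels records how its entries compare with each other and with $0$ and $1$. The three quantities are computable rationals, and depend on the levels only through their order type.

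A *certificate* over $L\subseteq I^m$ assigns to each $x\in L$ a nonnegative matrix $\pi_x$, with rows indexed by the colours of $P$ and columns by those of $Q$. It must satisfy two conditions.

- The row sums of $\pi_x$ are $\varphi_P(x,\cdot)$, and its column sums are $\varphi_Q(x,\cdot)$.
- $\gamma_P(S,\ell,k)=\gamma_Q(S,\ell,k')$ whenever $|S|\le v$ and all $u\in S$ satisfy $x_u\in L$ and $\pi_{x_u}(k_u,k'_u)>0$.

A certificate is *uniform* if $\pi_x$ depends only on the order type of $x$.

The proof of the next lemma adapts two known methods: the sampling argument for uniqueness in the theory of graph limits [Lov12], and the use of Ramsey's theorem to make a map depend only on order types [BPT13].

**Lemma 6.6.** *For simply guarded programs $P$ and $Q$, the following are equivalent.*

1. *$P$ and $Q$ are strongly equivalent.*
2. *There is a certificate over every finite $L\subseteq I^m$.*
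3. *There is a uniform certificate over $I^m$.*

*Proof.* **Part 1: (1) implies (2).** By Theorem 5.1, the programs have equal chain weights on every domain. On one-element domains, this says that $\varphi_P(x,\cdot)$ and $\varphi_Q(x,\cdot)$ have the same sum $z_x$. If $z_x=0$, we put $\pi_x=0$ and remove $x$ from $L$.

Choose a finite set $I_0\subseteq I$ as follows. It contains $0$, $1$ and the entries of the labels in $L$. Between any two consecutive such values, it contains as many further points as there are interface atoms over $v$ constants. Then every level map on at most $v$ constants with labels in $L$ has the order type of a map into $I_0$ with the same labels.

Take a domain with $M$ constants of each label in $L$, and perform the following experiment for $P$, with all choices independent.

- Colour each constant $u$ according to the distribution $\varphi_P(x_u,\cdot)/z_{x_u}$.
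- Give each interface atom with at least two distinct constants a uniformly random level from $I_0$.
- For each $S$ with $2\le|S|\le v$, choose $\xi_S$ uniformly from the real interval $(0,1)$.

For such $S$, put $b_S=1$ if $\xi_{S'}\le\beta_P(S',\ell,k)$ for all $S'\subseteq S$ with $|S'|\ge2$, and put $b_S=0$ otherwise. The *record* of the experiment is the pair $(\ell,b)$.

*Step 1: the record has the same distribution for $P$ and $Q$.* Fix $\ell$ and a family $\mathcal F$ of sets $S$. Obtain $\ell'$ from $\ell$ by giving level $1$ to every atom whose scope has at least two elements and is contained in no member of $\mathcal F$. An instance with such a scope is now respected, because its guard has level $1$. All other instances keep their levels. So, by (6.1),

$$\Pr[\,b_S=1\text{ for all }S\in\mathcal F\mid\ell\,]=G_{P[D]}(c_{\ell'})\Big/\prod_{u\in D}z_{x_u}.$$

The right side is the same for $Q$. By inclusion–exclusion, these probabilities determine the distribution of the record. We can therefore run both experiments on one probability space so that their records coincide.

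*Step 2: concentration.* Fix $\varepsilon>0$ and condition on the colouring of $P$. Consider disjoint sets $S_1,\dots,S_j$ of constants, with $2\le j\le v$, such that each has at least $\varepsilon M$ elements, all of one label and one colour. Consider also a pattern of levels from $I_0$ for those atoms over $j$ constants whose scope has at least two elements.

Let $\eta$ be the fraction of tuples in $S_1\times\dots\times S_j$ that show this pattern and have $b=1$. Its mean is $\theta\gamma_P$. Here $\theta>0$ is the probability of the pattern, and $\gamma_P$ is evaluated at the given labels, colours and pattern.

Group the random levels and the $\xi_S$ by scope. There are $O(M^i)$ groups whose scope has size $i\ge2$, and changing one of them changes $\eta$ by $O(M^{-i})$. The squares of these bounds have sum $\sigma=O(M^{-2})$. By the bounded differences inequality [McD89], $\eta$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2\varepsilon^2/\sigma}=e^{-\Omega(M^2)}$.

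There are only $2^{O(M)}$ choices of sets and patterns. The same estimates hold for $Q$. So, for some large $M\ge1/\varepsilon$, there is an outcome in which all these fractions are within $\varepsilon$ of their means, for both colourings. By the law of large numbers, we may also require that the colour frequencies within each label are within $\varepsilon$ of their probabilities.

*Step 3: the certificate.* In this outcome, let $\pi_x^\varepsilon(k,k')$ be $z_x$ times the fraction of constants with label $x$ that have colour $k$ for $P$ and $k'$ for $Q$. Let $\varepsilon\to0$ along a sequence on which all these matrices converge. The limits $\pi_x$ have the required row and column sums.

Now take $j$ labels with pairs of colours at which the limits are positive, where $2\le j\le v$, and take any pattern. For small $\varepsilon$, the corresponding classes of constants contain pairwise disjoint sets $S_1,\dots,S_j$ with at least $\varepsilon M$ elements each. This holds even if some of the classes coincide. The records agree, so the same number $\eta$ is within $\varepsilon$ of both $\theta\gamma_P$ and $\theta\gamma_Q$. Letting $\varepsilon\to0$ gives $\gamma_P=\gamma_Q$. By the choice of $I_0$, this covers all level maps with labels in $L$.

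**Part 2: (2) implies (3).** Take a large finite set $J\subseteq I\setminus\{0,1\}$ and a certificate over $(J\cup\{0,1\})^m$. A label is determined by its order type and its set of entries in $J$.

For each $j\le m$, classify the $j$-element subsets of $J$ by recording, for each order type with $j$ distinct entries other than $0$ and $1$, which entries of the corresponding matrix $\pi_x$ are positive. The number of classes is bounded independently of $J$. By Ramsey's theorem, if $J$ is large enough, it has a subset $J'$ of size $vm$ such that, for each $j\le m$, all $j$-element subsets of $J'$ lie in one class. So, for labels over $J'\cup\{0,1\}$, the positions of the positive entries of $\pi_x$ depend only on the order type of $x$.

For each order type, choose one such label, and use its matrix for all labels of that type in $I^m$. The row and column sums are correct. For the second condition, consider any level map on at most $v$ constants. An order automorphism of $I$ moves all its labels into $(J'\cup\{0,1\})^m$ without changing $\gamma_P$ or $\gamma_Q$. There the original certificate gives the required equality.

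**Part 3: (3) implies (1).** In (6.1), replace each factor $\varphi_P$ by a row sum of its matrix, and each factor $\varphi_Q$ by a column sum. This gives

$$G_{P[D]}(c_\ell)-G_{Q[D]}(c_\ell)=\sum_{k,k'}\big(\gamma_P(D,\ell,k)-\gamma_Q(D,\ell,k')\big)\prod_{u\in D}\pi_{x_u}(k_u,k'_u).$$

Whenever the last product is positive, $\gamma_P$ and $\gamma_Q$ agree on all sets of at most $v$ constants. By Lemma 6.2, they then agree on $D$. So the sum is zero. Since $A[D]$ is always closed, all chain weights agree, and Theorem 5.1 gives (1). ∎

**Theorem 6.7.** *Strong equivalence of simply guarded ProbLog programs is decidable.*

*Proof.* We search for a uniform certificate. There are finitely many order types of labels. For each type, guess a set of matrix entries that may be positive. The equations for $\gamma$ at these entries involve finitely many order types, so they can be checked. The existence of nonnegative matrices that vanish elsewhere and have the required sums is a rational linear feasibility problem. ∎

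### 6.4. Discussion

Both classes allow recursion through the interface. Theorem 6.4 is a weighted counterpart, with hidden atoms, of the decidability of strong equivalence for function-free ASP [EFTW05].

Some restriction on hidden predicates is unavoidable. Take two Datalog queries whose goal predicate occurs in no body, and let the interface consist of the input and goal predicates. By Theorem 5.1, they are strongly equivalent iff they compute the same query. This is undecidable [Shm93].

## 7. Simplifying LP^MLN Programs

In this section, we bound the size of a simplified program in terms of its interface alone.

Let $N_n$ be the number of chains over $n$ atoms, so that $N_1=3$, $N_2=11$ and $N_3=51$. The maximal chains show that $N_n\ge n!$. A chain is determined by the position at which each atom first appears, if it appears at all, so $N_n\le(n+2)^n$. The number of closure systems, by contrast, is doubly exponential in $n$.

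**Theorem 7.1.** *Let $|A|=n$. Every ground normal program is $A$-strongly equivalent to a normal program with $2^{O(n\log n)}$ occurrences of atoms and at most $N_n-1$ soft rules, all of them constraints. There are normal programs, with real weights, for which every $A$-strongly equivalent normal program has at least $N_n-1$ soft rules.*

*Proof.* **Upper bound.** If $G_P=0$, use the hard constraint with empty body. Otherwise, $G_P$ is a nonnegative combination of vectors $\Gamma[C]$ in $\mathbb R^{N_n}$. By Carathéodory's theorem for cones, $G_P=\Gamma\mu$ for some nonnegative $\mu$ with at most $N_n$ nonzero entries.

Lemma 4.1 and Theorem 3.7 now give an equivalent program with at most $N_n-1$ soft constraints. By the construction in Lemma 3.6, it has $O(N_n^2+N_nn^22^n)$ occurrences of atoms.

**Lower bound.** By Part 3 of the proof of Theorem 4.3, $\Gamma$ is onto $\mathbb R^{N_n}$. So it maps the strictly positive vectors onto a nonempty open set $\Omega$. By Lemma 4.1, every point of $\Omega$ is a positive multiple of some $G_P$.

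Up to renaming hidden atoms and changing soft weights, there are countably many normal programs $Q$. For each of them, with $m$ soft rules, $\lambda G_Q$ is a polynomial function of the $m+1$ numbers $\lambda,e^{w_1},\dots,e^{w_m}$. If $m<N_n-1$, the image of this function has measure zero in $\mathbb R^{N_n}$.

Some point of $\Omega$ therefore lies outside all these images. By Theorem 3.7, a corresponding program has no equivalent with fewer than $N_n-1$ soft rules. ∎

## 8. Conclusion and Future Work

For ground normal programs whose hard rules cannot be violated, normal contexts observe exactly the chain weights, up to a common factor. For these programs, this settles the question of Wang et al. about new atoms, when the new atoms are hidden: they do change the theory, by replacing SE-models with the Kripke models of Gödel–Dummett logic. The characterization yields a complete exchange law and an exact bound on soft rules. It also gives a criterion for ProbLog programs that negate only probabilistic facts, and decision procedures for local and for simply guarded programs with variables.

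Three questions remain open. We have not characterized equivalence when the compared programs have both hidden atoms and violable hard rules. We have not treated P-log, or ProbLog with negated derived atoms under the well-founded semantics. Finally, we do not know whether Theorem 6.7 extends to guarded rules with arbitrary probabilistic atoms.
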